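# Where the one-dimensional traveling salesman problem stops being easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the traveling salesman problem for points on the real line, an edge of length $t$ having a fixed cost $f(t)$. We take $f$ to be a finite sum of powers, with rational exponents and coefficients, that is bounded below and diverges at infinity. On the complete bipartite graph, for $f$ of superlinear growth, the problem is strongly NP-hard unless $f$ is convex and increasing. In this class, therefore, the known shoelace solution already covers every tractable cost, unless P = NP. On the complete graph the problem is solved with polynomially many additions and comparisons if $f(t)>f(0^+)$ for all $t>0$, and it is strongly NP-hard otherwise. We also give polynomials of degree four and six that are hard for points in the unit interval. Finally, for every $d\ge2$ we give polynomials for which the Exponential Time Hypothesis excludes time $2^{o(N^{1-1/d})}$ on the line.

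## 1 Introduction and main results

The traveling salesman problem (TSP) asks for the cheapest Hamiltonian cycle of a weighted graph. When the vertices are points of $\mathbb R^d$ and an edge of length $t$ costs $t^p$, it is NP-hard for every $d\ge2$ and $p>0$ [IPS82, Ber+10]. In one dimension, instead, it can often be solved exactly.

The exact solutions are collected in Malatesta's thesis [Mal19, Chap. 6], based on [Car+18, Car+19]. On the complete bipartite graph $\mathcal K_{N,N}$, with $N$ red and $N$ blue points, the *shoelace* cycle of Halton and Misiurewicz [Hal95, Mis96] is optimal for every convex increasing cost [Mal19, Prop. 6.3.1]. On the complete graph $\mathcal K_N$ the optimal cycles are determined for $p>1$, $0<p<1$ and $p<0$. The thesis concludes that one-dimensional instances are polynomial. Here we ask how far this conclusion extends, starting with what happens when two solvable costs are added.

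Several further solvable cases are known.

- For nondecreasing costs the weights on $\mathcal K_N$ satisfy Demidenko's condition, so an optimal cycle is found in $O(N^2)$ steps [Bur+98].
- Concave increasing costs have the quadrangle property, under which García and Tejel solve the bipartite problem in $O(N^6)$ steps [GT17].
- Caracciolo and Vanoni have recently solved the maximization problem for the three families of the thesis [CV26].

On the negative side, NP-hardness is known for classes of matrices defined by linear inequalities [Dei+14, DKW23]. There one is free to choose the matrix entries. We know of no earlier hardness result for a fixed function of the distance between collinear points.

We work with linear combinations of the costs of the thesis,

$$f(t)=\sum_{j=1}^{J}a_j\,t^{p_j},\qquad a_j,p_j\in\mathbb Q,\quad t>0. \tag{1.1}$$

We call $f$ *confining* if it is bounded below and $f(t)\to+\infty$ as $t\to\infty$. We write $f(0)$ for its limit at the origin, which may be $+\infty$. The function $f$ is fixed, and all constants may depend on it. An instance consists of distinct rational points, placed anywhere on the line unless otherwise stated. The edge between $x$ and $y$ has weight $f(|x-y|)$.

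The word *hard* is defined precisely in Section 2. It implies that the problem is strongly NP-hard and that, under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(\sqrt N)}$.

**Proposition 1.1.** *Let $f$ be confining, with largest exponent greater than $1$. If $f$ is convex and increasing, the TSP on $\mathcal K_{N,N}$ is solved by the shoelace cycle. In every other case it is hard.*

The first assertion is the result of the thesis. The second shows that, within this class, its hypothesis cannot be weakened at all, even if the shoelace is replaced by an arbitrary polynomial-time algorithm (unless P = NP). On the complete graph the boundary lies elsewhere.

**Proposition 1.2.** *Let $f$ be confining. If $f(t)>f(0)$ for all $t>0$, an optimal cycle on $\mathcal K_N$ can be found with $N^{O(1)}$ additions and comparisons of weights. In every other case the problem is hard.*

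The algorithm does not need $f$ to be monotone. For integer exponents it runs in polynomial time in the usual bit model.

As a first example, take

$$f(t)=t(t-1)^2+\varepsilon t,\qquad \varepsilon\in\mathbb Q. \tag{1.2}$$

On $\mathcal K_N$ this cost is polynomial for $\varepsilon>0$ and hard for $\varepsilon\le0$. On $\mathcal K_{N,N}$ it is hard for every $\varepsilon$, although it is increasing when $\varepsilon\ge1/3$. Sums of solvable costs can also be hard: $t^2+\sqrt t$ is hard on $\mathcal K_{N,N}$, and $t^2+1/t$ is hard on both graphs.

The instances behind these results occupy an interval whose length grows with $N$. For suitable costs this can be avoided.

**Proposition 1.3.** *With all points restricted to $[0,1]$, the TSP is hard*

1. *on $\mathcal K_N$, for $f(t)=(t^2-t+\frac15)^2$;*
2. *on $\mathcal K_{N,N}$, for a polynomial of degree six that is increasing on $[0,1]$;*
3. *on $\mathcal K_N$, for a polynomial of degree six that is decreasing on $[0,1]$.*

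The Euclidean TSP in $\mathbb R^d$ can be solved in time $2^{O(N^{1-1/d})}$ [Ber+23]. A fixed polynomial cost on the line can require just as much.

**Proposition 1.4.** *Assume ETH and let $d\ge2$. There is a polynomial cost for which the TSP on $\mathcal K_N$, with points anywhere on the line, cannot be solved in time $2^{o(N^{1-1/d})}$. The same holds on $\mathcal K_{N,N}$ for a polynomial that is increasing on $[0,\infty)$.*

Section 2 shows how to place a planar grid graph on a line. Sections 3 and 4 treat the bipartite and the complete graph. Sections 5 and 6 prove Propositions 1.3 and 1.4. The details of the algorithm are in Appendix A.

## 2 Representation of grid graphs on a line

### 2.1 Definitions

A *$d$-dimensional grid graph* is a finite subset of $\mathbb Z^d$ in which points at distance one are joined. We use two known results.

- Hamiltonicity of two-dimensional grid graphs is NP-complete [IPS82].
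- Under ETH, for every $d\ge2$, Hamiltonicity of $d$-dimensional grid graphs with $n$ vertices cannot be decided in time $2^{o(n^{1-1/d})}$ [Ber+18].

We call a version of the TSP *$d$-hard* if a polynomial-time algorithm turns every $d$-dimensional grid graph $\Gamma$ with $n$ vertices into an instance with $O(n)$ points and a threshold $E_0$, with two properties:

- The coordinates and $E_0$ are fractions whose numerators and common denominator are bounded by $n^{O(1)}$.
- The optimal cost is at most $E_0-n^{-O(1)}$ if $\Gamma$ is Hamiltonian, and at least $E_0+n^{-O(1)}$ otherwise.

*Hard* means $2$-hard. In a reduction we may assume that $n$ is large, that $\Gamma$ is connected, and that its two color classes have equal size.

A *reduced cost* is a continuous function $g:\mathbb R\to[0,+\infty]$ that tends to infinity at $\pm\infty$ and has at least one zero. We also require that $g(t)$ and $g(-t)$, for $t>0$, be finite sums of rational powers with real algebraic coefficients. The zero set $Z$ of such a function is finite and consists of algebraic numbers.

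For $z\in Z$, the derivative of $u\mapsto g(z\pm u)$ is asymptotic, as $u\downarrow0$, to a positive multiple of $u^{a-1}$ for some $a>0$. Hence there are rational constants $c,\eta,\kappa>0$ such that

$$g(z\pm v)-g(z\pm u)\ge c\,(v-u)^\kappa\qquad (z\in Z,\ 0\le u\le v\le\eta), \tag{2.1}$$

$$g(x)\ge c\,\min\{1,\operatorname{dist}(x,Z)\}^\kappa\qquad(x\in\mathbb R). \tag{2.2}$$

Moreover, $\min\{g,3\}$ is Hölder continuous on $\mathbb R$.

On $\mathcal K_{N,N}$ we give the edge between a red point $r$ and a blue point $b$ the weight $g(b-r)$. On $\mathcal K_N$ we use only even functions $g$, with weights $g(x-y)$. The first lemma allows us to work with real, possibly coincident, points.

**Lemma 1.** *Let $g$ be a reduced cost. Suppose that to each $\Gamma$ we associate $O(n)$ real points of size $n^{O(1)}$ and numbers $W,\gamma\in[0,1]$ with $\gamma\ge n^{-O(1)}$. Suppose that all of these are computable in polynomial time to any inverse-polynomial accuracy. If the optimal cost is at most $W$ when $\Gamma$ is Hamiltonian, and at least $W+\gamma$ otherwise, then the problem is $d$-hard.*

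*Proof.* Both cost bounds remain true with $\hat g=\min\{g,3\}$ in place of $g$. Move the points by at most $n^{-C}$ to distinct multiples of $n^{-C-2}$. For a large integer $C$, Hölder continuity shows that the $\hat g$-cost of each cycle changes by at most $\gamma/4$.

If $\Gamma$ is not Hamiltonian, every cycle now has $g$-cost at least $W+3\gamma/4$. If it is Hamiltonian, some cycle has $\hat g$-cost at most $W+\gamma/4<3$, and this is also its $g$-cost. Choose $E_0$ within $\gamma/8$ of $W+\gamma/2$. ∎

### 2.2 Rows

We cut a planar grid graph into diagonal rows and compress each row into a very short interval. Large displacements then change the row, and small ones change the position within it. Different zeros of $g$ may have very different shapes, for instance a cusp and a quadratic minimum. This does no harm, because the number of edges between two consecutive rows is determined by the degrees.

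**Lemma 2.** *Let $g$ be a reduced cost and $c_0>0$. Suppose that for every $n$ there are numbers $x_0,\dots,x_{n-1}$ of size $O(n)$, computable as in Lemma 1, such that*

1. *$z_k:=(-1)^k(x_{k+1}-x_k)$ belongs to $Z$;*
2. *$\operatorname{dist}(x_l-x_k,Z)\ge c_0/n$ whenever $k$ is even, $l$ is odd and $|k-l|\ne1$.*

*Then the TSP on $\mathcal K_{N,N}$ with weights $g(b-r)$ is hard. If $g$ is even and the inequality in (2) holds whenever $|k-l|\neq1$, including $k=l$, the TSP on $\mathcal K_N$ is hard as well.*

*Every point of the resulting instances lies within $o(1/n)$ of some $x_k$, with $k$ even for red points and odd for blue points.*

*Proof.* After a rotation by $45^\circ$, a rescaling and a translation, the vertices of $\Gamma$ are pairs $(k,j)$ with

$$k\equiv j \pmod 2,\qquad 0\le k\le m<n,\qquad |j|<n.$$

The edges join $(k,j)$ to $(k+1,j\pm1)$ whenever both are present. Row $k$ consists of the $n_k$ vertices with first coordinate $k$. We color even rows red and odd rows blue.

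Call a cycle through all the vertices *layered* if each of its edges joins consecutive rows. Its edges need not belong to $\Gamma$. By counting degrees, the number $\mu_k$ of its edges between rows $k$ and $k+1$ satisfies

$$\mu_{-1}=0,\qquad \mu_k=2n_k-\mu_{k-1}. \tag{2.3}$$

We take (2.3) as the definition of $\mu_k$. We may assume that all $\mu_k\ge0$ and that $\mu_m=0$, since otherwise $\Gamma$ is not Hamiltonian. Then $\sum_k\mu_k=n$.

Let $\delta=n^{-C}$, with $C\ge3$ to be chosen. For $z\in Z$, the function

$$u\mapsto g(z+u+\delta)-g(z+u-\delta)$$

is strictly increasing on $[-\delta,\delta]$ and changes sign. Let $u_z$ be its root, which (2.1) allows us to approximate to any inverse-polynomial accuracy. Set

$$w_z=g(z+u_z+\delta)=g(z+u_z-\delta).$$

Define $y_0=x_0$ and $y_{k+1}=y_k+(-1)^k(z_k+u_{z_k})$. Place the vertex $(k,j)$ at $y_k+j\delta$, which is within $2n\delta=o(1/n)$ of $x_k$.

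Between rows $k$ and $k+1$, the displacement from a red point to a blue point is $z_k+u_{z_k}+i\delta$, where $i$ is odd and $|i|<2n$. The pair is an edge of $\Gamma$ exactly when $i=\pm1$. There are thus three kinds of edges.

- An edge of $\Gamma$ between rows $k$ and $k+1$ has weight $w_{z_k}$.
- Any other edge between these rows has weight at least $w_{z_k}+\gamma$, where $\gamma=c(2\delta)^\kappa$, by (2.1).
- Every remaining edge has weight at least $c\,(c_0/2n)^\kappa$, by hypothesis (2) and (2.2).

Put $W=\sum_{k<m}\mu_kw_{z_k}\le n\max_z w_z$. By Hölder continuity, each $w_z$ is bounded by a constant times a positive power of $\delta$. We can therefore fix $C$ so large that $W+\gamma\le c\,(c_0/2n)^\kappa$.

A Hamiltonian cycle of $\Gamma$ costs exactly $W$. Any other layered cycle costs at least $W+\gamma$, by (2.3). A cycle that is not layered also costs at least $W+\gamma$, because $g\ge0$. Lemma 1 concludes the proof. ∎

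## 3 The bipartite case

Every point has degree two in a Hamiltonian cycle $h$ of $\mathcal K_{N,N}$, so

$$\sum_{(r,b)\in h}(b-r)=2\sum_{i=1}^N b_i-2\sum_{i=1}^N r_i . \tag{3.1}$$

Subtracting an affine function of $b-r$ from the weights therefore changes the cost of all cycles by the same known amount. We choose this function by the common tangent construction. Let $F(x)=f(|x|)$.

**Lemma 3.** *Let $f$ be confining, with largest exponent greater than $1$, and suppose that it is not both convex and increasing. Then there is an algebraic number $s$ such that $F(x)-sx$ has at least two global minimizers.*

*Proof.* Minimizers exist for every $s$, by superlinear growth. Suppose that the minimizer $x(s)$ is always unique.

The function $x(s)$ is locally bounded. If $s_i\to s$, every limit point of $x(s_i)$ minimizes $F(x)-sx$, so $x(s)$ is continuous. For fixed $a>0$ and large $s$, the point $a+1$ does better than every $x\le a$. Hence $x(s)\to+\infty$ as $s\to+\infty$, and symmetrically at $-\infty$.

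Thus every real number is of the form $x(s)$. This means that $F$ is finite and has a supporting line at every point, so it is convex. Since $F$ is even, $f$ is convex and nondecreasing. Being analytic and nonconstant, $f$ is then increasing, a contradiction.

The set of slopes with more than one minimizer is therefore nonempty. It is countable, since it consists of corners of the convex function $s\mapsto\max_x\,(sx-F(x))$. It is also semialgebraic over $\mathbb Q$. Hence it is finite and its elements are algebraic. ∎

*Proof of Proposition 1.1.* Only the hardness is new. Take $s$ from Lemma 3 and set

$$g(x)=F(x)-sx-\min_y\,[F(y)-sy].$$

This is a reduced cost, and by (3.1) it suffices to prove hardness for $g$. Let $z_-<z_+$ be its smallest and largest zeros, let $L=z_+-z_-$, and put

$$x_{2i}=iL,\qquad x_{2i+1}=iL+z_+ .$$

Then $x_{2i+1}-x_{2i}=z_+$ and $x_{2i+1}-x_{2i+2}=z_-$. Every other displacement from an even row to an odd row has the form $z_++iL$ with $i\notin\{0,-1\}$. It is therefore at distance at least $L$ from $Z\subset[z_-,z_+]$, and Lemma 2 applies. ∎

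For the increasing cubic (1.2) with $\varepsilon=1$, the construction uses $s=1$, $z_-=0$ and $z_+=1$.

## 4 Optimal cycles on the complete graph

On $\mathcal K_N$ there is no analogue of (3.1), and we can only subtract a constant. Let

$$g(x)=f(|x|)-\min_{t\ge0}f(t),$$

which is an even reduced cost. We prove Proposition 1.2 by distinguishing three cases, according to the position of its zeros.

### 4.1 The case $0\notin Z$

Let $L=\max Z$ and $x_k=kL$. Consecutive rows are at distance $L$. All other displacements belong to $\{0,\pm2L,\pm3L,\dots\}$, a set at positive distance from $Z$. The problem is hard by Lemma 2.

### 4.2 The case $0\in Z$, $Z\neq\{0\}$

Moving within a row is now cheap, so Lemma 2 does not apply. Instead we represent each vertex of $\Gamma$ by a set of points that can be traversed at no cost.

Let $L=\max Z$ and $\delta=n^{-2}$, and use the coordinates $(k,j)$ of Lemma 2. The *ladder* of $(k,j)$ consists of the five sites

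$$(3j+i)L+k\delta,\qquad i=0,\dots,4,$$

with three points at each site. We call $3j+i$ the *level* of the site.

A ladder can be traversed at zero cost from any site to any site. Walk down to the bottom, up to the top, and down to the exit site. This visits each site between one and three times. The remaining points are collected by steps of length zero.

Set

$$w=\min\{g(\delta),\,g(L-\delta),\,g(L+\delta)\},\qquad \gamma=c\,\delta^\kappa .$$

Then $\gamma\le w=O(\delta^2)$. Consider an edge between two different ladders.

- If the levels differ by at least two, its weight is bounded below by a positive constant, and hence by $w+\gamma$.
- If the levels differ by at most one, the two values of $j$ differ by at most one. The two values of $k$ must then differ, because $k\equiv j \pmod 2$ and the vertices are distinct. By (2.1) the weight is at least $w$, and at least $w+\gamma$ if the values of $k$ differ by two or more.

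Thus every edge between ladders costs at least $w$, and at least $w+\gamma$ unless the two vertices are adjacent in $\Gamma$. Conversely, the ladders of adjacent vertices share two consecutive levels. All three lengths $\delta$ and $L\pm\delta$ occur between them, so some edge between them has weight exactly $w$.

If $\Gamma$ is Hamiltonian, we obtain a cycle of cost $W=nw$. Suppose that it is not. Every cycle has at least $n$ edges between ladders. If it has more than $n$, it costs at least $W+w\ge W+\gamma$. If it has exactly $n$, it visits each ladder in one stretch, so one of these edges joins nonadjacent vertices and the cost is again at least $W+\gamma$. The problem is hard by Lemma 1.

### 4.3 The case $Z=\{0\}$

Order the points increasingly, and call a set of consecutive points a *block*. A *hierarchy* is the family of blocks obtained by splitting the whole set into two blocks, splitting these in turn, and continuing down to single points.

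**Lemma 4.** *Let $f$ be confining, with $f(t)>f(0)$ for all $t>0$. There is a constant $K$ such that every optimal cycle admits a hierarchy in which at most $K$ of its edges leave each block.*

The proof is in Appendix A. The idea is that very short edges are cheaper than all edges whose length is bounded away from zero. An optimal cycle therefore has few edges of the latter kind with an endpoint in any bounded region.

Given Lemma 4, the algorithm is the usual dynamic program over systems of paths, as used for geometric instances in [Aro98, Alk+20].

A *pattern* on a proper block $B$ is a list of at most $K/2$ pairs of points of $B$. It prescribes the ends of vertex-disjoint paths covering $B$, one-point paths being allowed. For each block, in order of increasing size, and for each pattern, we store one such system of paths if we find any.

For a single point there is only the trivial system. For a larger block $B$ we try:

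- every split of $B$ into two blocks;
- every pair of stored systems on the two parts;
- every set of edges joining path ends of one part to path ends of the other.

Among the results that are systems of paths with a given pattern, we keep the cheapest. For the whole set of points we keep the cheapest result that is a single Hamiltonian cycle.

Whether a combination is allowed, and which pattern it produces, depends only on the two patterns and the added edges. The number of operations is $N^{O(K)}$.

Now fix an optimal cycle $h^*$ and its hierarchy from Lemma 4. The restriction of $h^*$ to a proper block of the hierarchy consists of at most $K/2$ paths. By induction along the hierarchy, the system stored for the corresponding pattern costs no more than this restriction. The output therefore costs no more than $h^*$. This completes the proof of Proposition 1.2. ∎

## 5 Points in the unit interval

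To keep the rows in a bounded region, we place them along an orbit of an irrational rotation. Let

$$\theta=\frac{5-\sqrt5}{10},\qquad \rho_i=\{(i+1)\theta\},$$

where braces denote the fractional part. Since $\theta$ is a quadratic irrational, there is $c_1>0$ such that

$$\operatorname{dist}(m\theta,\mathbb Z)\ge c_1/|m|\qquad(m\in\mathbb Z,\ m\ne0). \tag{5.1}$$

In particular, for $i<n$ the number $\rho_i$ is at distance at least $c_1/n$ from both $0$ and $1$. Also, $\rho_{i+1}-\rho_i\in\{\theta,\theta-1\}$.

*Proof of Proposition 1.3.*

(1) The zeros of $g(x)=(x^2-|x|+\frac15)^2$ are $\pm\theta$ and $\pm(1-\theta)$, all congruent to $\pm\theta$ modulo $1$. Take $x_k=\rho_k$. The first hypothesis of Lemma 2 is immediate. If $|k-l|\ne1$, the integers $l-k\pm1$ are nonzero, so (5.1) gives the second. The points of the instance lie within $o(1/n)$ of the $\rho_k$, and hence in $[0,1]$.

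(2) Define

$$P(u)=u(u^2+u-1),\qquad g(t)=P(16-20t)^2,\qquad f_\pm(t)=g(t)\pm At, \tag{5.2}$$

where $A$ is an integer greater than $\max_{[0,1]}|g'|$. On $[0,1]$, $f_+$ is increasing and $f_-$ is decreasing. The roots of $P$ are $0$, $\sqrt5\,\theta$ and $\sqrt5\,(\theta-1)$. Put

$$x_{2i}=\frac{\sqrt5}{20}\,\rho_i,\qquad x_{2i+1}=x_{2i}+\frac45 .$$

For $t=x_{2i+1}-x_{2l}$ we have $16-20t=\sqrt5\,(\rho_l-\rho_i)$. This is a root of $P$ when $l-i\in\{0,1\}$. Otherwise, by (5.1), it is at distance at least $c_1/n$ from every root. Lemma 2 gives hardness for the weights $g(b-r)$.

In these instances the red points lie in $[0,\frac14]$ and the blue points in $[\frac34,1]$. Hence $f_+(|b-r|)=g(b-r)+A(b-r)$, and (3.1) transfers the hardness to $f_+$.

(3) Use the same points without their colors, and let $\Lambda=2\sum_x|x-\frac12|$. A cycle that alternates between the two clusters has total length $\Lambda$, so its $f_-$-cost is its $g$-cost minus $A\Lambda$.

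Any other cycle contains an edge $xy$ inside a cluster. The length of that edge is at most $|x-\frac12|+|y-\frac12|-\frac12$. Since $g\ge0$, the cycle has $f_-$-cost at least $A/2-A\Lambda$.

The threshold $E_0$ produced by Lemma 2 for $g$ tends to zero as $n\to\infty$. Therefore $E_0-A\Lambda$ is a valid threshold for $f_-$. ∎

## 6 Higher-dimensional grids on a line

With more zeros we can use the standard embedding of $\mathbb Z^d$ in $\mathbb R$ by rationally independent numbers.

*Proof of Proposition 1.4.* Let $\nu_1<\dots<\nu_d$ be primes, and set

$$Q(t)=\prod_{i=1}^d(t^2-\nu_i)^2,\qquad \xi(v)=\sum_{i=1}^d v_i\sqrt{\nu_i}\quad(v\in\mathbb Z^d).$$

Translate $\Gamma$ so that it contains the origin, and place each vertex $v$ at $\xi(v)$. With the cost $Q$, the edges of $\Gamma$ have weight zero.

If $v$ and $v'$ are not adjacent, each number $\xi(v'-v)\pm\sqrt{\nu_i}$ is a nonzero algebraic integer, by the linear independence of the $\sqrt{\nu_i}$. It has degree at most $2^d$, and its conjugates have size $O(n)$. Since its norm has modulus at least one, its own modulus is at least $n^{-O(1)}$. By (2.2), the weight of $vv'$ is at least $n^{-O(1)}$. Lemma 1, with $W=0$, shows that $Q$ is $d$-hard on $\mathcal K_N$.

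For $\mathcal K_{N,N}$, take an integer $z>\sqrt{\nu_d}$ and set $f(t)=Q(t-z)+At$. Choose the integer $A>0$ so large that $f$ is increasing on $[0,\infty)$. The reduced cost $g(x)=f(|x|)-Ax$ equals $Q(x-z)$ for $x\ge0$ and is positive for $x\le0$. Its zeros are therefore the numbers $z\pm\sqrt{\nu_i}$.

Place the vertices with even coordinate sum at $\xi(v)$ as red points, and the others at $\xi(v)+z$ as blue points. The same estimate, together with (3.1), proves $d$-hardness. ∎

## 7 Conclusions

Among the confining costs of the form (1.1), the TSP on the complete graph is tractable exactly when zero is the only cheapest length. Among those of superlinear growth, the bipartite TSP is tractable exactly when the shoelace theorem of [Mal19] applies. Both statements assume P ≠ NP. The assignment and 2-factor problems are polynomial for arbitrary weights, so the hardness comes from requiring a single loop.

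We have not classified bipartite costs of at most linear growth, costs that are not confining, or costs restricted to a bounded interval. The role of irrational rotations in Section 5 suggests that the last classification involves arithmetic conditions. All our results concern the worst case, and the behavior of random instances with a hard cost remains open.

## Appendix A. Proof of Lemma 4

Here $f(0)$ is finite, so all the exponents of $f$ are nonnegative. Each of $f'$ and $f''$ has a constant sign, or vanishes identically, near zero and near infinity. We can therefore choose $0<\beta<\alpha<R\le R'$ with the following properties.

- **(a)** On $[0,2\alpha]$, $f$ is strictly increasing, and it is either convex or strictly concave.
- **(b)** $f(\beta)<\min_{t\ge\alpha}f(t)$.
- **(c)** On $[R,\infty)$, $f$ is either convex or strictly concave. Moreover, $f(t')<f(t)$ whenever $t\ge R$ and $0\le t'<t$.
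- **(d)** If $f$ is strictly concave on $[R,\infty)$, then $2f(t)-f(2t)>f(R)$ for all $t\ge R'$.

To see (d), let $at^p$ be the term of largest exponent different from $0$ and $1$. Concavity at infinity, together with $f\to+\infty$, forces $a>0$ and $0<p<1$. Hence $2f(t)-f(2t)\sim a(2-2^p)t^p\to\infty$.

Fix an optimal cycle and orient it. For two of its edges $x\to y$ and $x'\to y'$, reversing the path from $y$ to $x'$ gives a Hamiltonian cycle. Optimality implies

$$f(|x-y|)+f(|x'-y'|)\le f(|x-x'|)+f(|y-y'|). \tag{A.1}$$

An edge is *short* if its length is less than $\alpha$, *long* if its length exceeds $R'$, and *medium* otherwise. We identify an edge with the interval between its endpoints. A *gap* is the interval between two consecutive points. Two edges $[a,b]$ and $[a',b']$ *cross* if $a<a'<b<b'$, or the same with their roles exchanged.

### A.1 Consequences of optimality

**Lemma 5.** *An interval of length $\ell$ contains endpoints of $O(1+\ell)$ edges that are not short. In particular, each gap is covered by $O(1)$ medium edges.*

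*Proof.* By symmetry, it suffices to count the non-short edges whose tail lies in a given interval of length $\beta$. Let $x\to y$ and $x'\to y'$ be two of them. By (a) and (b), $f(|x-x'|)$ is smaller than both their weights. So (A.1) gives

$$f(|y-y'|)>\max\{f(|x-y|),\,f(|x'-y'|)\}. \tag{A.2}$$

It follows that $|y-y'|>\beta$. Hence only $O(R/\beta)$ of these edges have length at most $R$.

Suppose that two of them are longer than $R$ and point to the right, with $y<y'$. Then $y>x+R>x'$, so $y'-y<y'-x'$. By (c), this contradicts (A.2). The same argument applies to edges pointing left. Thus at most two of the edges are longer than $R$. ∎

The next lemma localizes the convex and concave exchange arguments of [McC99] and [Mal19, Chap. 6].

**Lemma 6.** *Either no two short edges cross, or every gap is covered by at most two short edges. The same alternative holds for long edges.*

*Proof.* Consider two crossing edges, both short or both long, with $a<a'<b<b'$. The pairing $[a,a'],[b,b']$ is strictly cheaper, by (a) or (c), because it shortens each edge.

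*Concave case.* Suppose that $f$ is strictly concave in the relevant range. Let $\ell\le\ell'$ be the two lengths and let $o=b-a'$ be the overlap. The remaining pairing, $[a',b],[a,b']$, has lengths $o$ and $\ell+\ell'-o$. By strict concavity it is cheaper for short edges, and also for long edges when $o\ge R$. For long edges with $o<R$, we use (c), concavity and (d):

$$
\begin{aligned}
f(o)+f(\ell+\ell'-o)&<f(R)+f(\ell+\ell')\\
&\le f(R)+f(\ell')+f(2\ell)-f(\ell)<f(\ell)+f(\ell').
\end{aligned}
$$

Both alternative pairings are thus strictly cheaper. This contradicts (A.1) whatever the orientations, so no two edges of the class cross.

*Convex case.* Suppose that two edges of the class have the same direction and cover the same gap. Their left endpoints differ, and so do their right endpoints. The pairing on the right of (A.1) joins left endpoints to each other and right endpoints to each other. By the first paragraph the edges cannot cross, so they are nested, say $a<a'<b'<b$.

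Put $u=a'-a$, $v=b-b'$ and $\ell=b'-a'$. Let $T=0$ for short edges and $T=R$ for long edges, so that $\ell>T$. Then

$$f(u)+f(v)\le f(u+T)+f(v+T)\le f(T)+f(u+v+T)<f(\ell)+f(u+v+\ell).$$

This contradicts (A.1). Each gap is therefore covered at most once in each direction. ∎

### A.2 Construction of the hierarchy

We need a standard decomposition of outerplanar graphs.

**Lemma 7.** *A multigraph on ordered vertices, with maximum degree $\Delta$ and no crossing edges, has a hierarchy in which at most $2\Delta$ edges leave each block.*

*Proof.* Number the vertices $1,\dots,M$ and add an isolated vertex $M+1$. Call a pair $i<j$ *free* if no edge joins a vertex strictly between $i$ and $j$ to a vertex outside $[i,j]$. For a free pair, every edge leaving the block $\{i,\dots,j-1\}$ is incident to $i$ or to $j$. There are at most $2\Delta$ such edges.

The pair $(1,M+1)$ is free. Given a free pair with $j>i+1$, let $l$ be the largest neighbor of $i$ strictly between $i$ and $j$, or $l=i+1$ if there is none. The absence of crossings and the maximality of $l$ show that $(i,l)$ and $(l,j)$ are both free. Split the block at $l$ and repeat. ∎

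*Proof of Lemma 4.* We first partition the points into blocks of diameter less than $\alpha$, called *groups*, so that each gap between groups is covered by at most two short edges.

If every gap is covered by at most two short edges, we take single points as groups. Otherwise, by Lemma 6, short edges do not cross. Call a point *exposed* if it is not in the interior of a short edge, and start a new group at each exposed point. The gap just to the left of an exposed point is covered only by short edges ending at that point, hence by at most two.

To check the diameter, let $x$ be a point that is not exposed. Among the short edges with $x$ in their interior, choose one whose left endpoint $a$ is smallest. Then $a$ is exposed: a short edge with $a$ in its interior would either cross the chosen edge or contradict the choice of $a$. Since $x-a<\alpha$, every group has diameter less than $\alpha$.

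At most four short edges leave a group. By Lemma 5, only $O(1)$ other edges leave it.

Next we build a hierarchy whose smallest blocks are the groups. If long edges do not cross, contract each group to a vertex. The long edges then form a multigraph of bounded degree without crossings, and we apply Lemma 7. Otherwise every gap is covered by at most two long edges, and we take any hierarchy on the groups. In both cases $O(1)$ long edges leave each block.

A short or medium edge leaving such a block covers one of the two gaps at its ends. These are gaps between groups, so there are at most four such short edges. By Lemma 5 there are $O(1)$ such medium edges.

Finally we subdivide each group that has more than one point. Its internal edges are short and do not cross, so Lemma 7 applies with $\Delta=2$. Each resulting block is left by at most four internal edges, together with some of the $O(1)$ edges that leave the group. All these bounds depend only on $f$. ∎

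## Bibliography

[Alk+20] H. Alkema, M. de Berg, R. van der Hofstad and S. Kisfaludi-Bak. *Euclidean TSP in narrow strips.* arXiv:2003.09948.

[Aro98] S. Arora. *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.* J. ACM 45 (1998), 753–782.

[Ber+10] M. de Berg, F. van Nijnatten, R. Sitters, G. J. Woeginger and A. Wolff. *The traveling salesman problem under squared Euclidean distances.* arXiv:1001.0236.

[Ber+18] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx and T. C. van der Zanden. *A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs.* STOC 2018; arXiv:1803.10633.

[Ber+23] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak and S. Kolay. *An ETH-tight exact algorithm for Euclidean TSP.* SIAM J. Comput. 52 (2023).

[Bur+98] R. E. Burkard, V. G. Deineko, R. van Dal, J. A. A. van der Veen and G. J. Woeginger. *Well-solvable special cases of the traveling salesman problem: a survey.* SIAM Review 40 (1998), 496–546.

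[Car+18] S. Caracciolo, A. Di Gioacchino, M. Gherardi and E. M. Malatesta. *Solution for a bipartite Euclidean traveling-salesman problem in one dimension.* Phys. Rev. E 97 (2018), 052109.

[Car+19] S. Caracciolo, A. Di Gioacchino, E. M. Malatesta and C. Vanoni. *Average optimal cost for the Euclidean TSP in one dimension.* arXiv:1811.08265.

[CV26] S. Caracciolo and C. Vanoni. *Exact cost of the Euclidean maximum traveling salesman problem in one dimension.* arXiv:2610.26536.

[Dei+14] V. G. Deineko, B. Klinz, A. Tiskin and G. J. Woeginger. *Four-point conditions for the TSP: the complete complexity classification.* Discrete Optim. 14 (2014), 147–159.

[DKW23] V. G. Deineko, B. Klinz and G. J. Woeginger. *The bipartite travelling salesman problem: a pyramidally solvable case.* arXiv:2302.05161.

[GT17] A. García and J. Tejel. *Polynomially solvable cases of the bipartite traveling salesman problem.* European J. Oper. Res. 257 (2017), 429–438.

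[Hal95] J. H. Halton. *The shoelace problem.* Math. Intelligencer 17 (1995), 36–41.

[IPS82] A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter. *Hamilton paths in grid graphs.* SIAM J. Comput. 11 (1982), 676–686.

[Mal19] E. M. Malatesta. *Random Combinatorial Optimization Problems: Mean Field and Finite-Dimensional Results.* PhD thesis, Università degli Studi di Milano; arXiv:1902.00455.

[McC99] R. J. McCann. *Exact solutions to the transportation problem on the line.* Proc. R. Soc. Lond. A 455 (1999), 1341–1380.

[Mis96] M. Misiurewicz. *Lacing irregular shoes.* Math. Intelligencer 18 (1996), 32–34.
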